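\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\epsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ab}{\boldsymbol{A}}
\newcommand{\Mb}{\boldsymbol{M}}
\newcommand{\ab}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
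\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Learning Nash Equilibria in Monotone Games\\ without Smoothness or Growth Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider monotone games in which every player observes one value of her own cost per round and nothing else. We propose a distributed algorithm whose played actions are feasible and converge almost surely to the least-norm Nash equilibrium whenever an equilibrium exists. If none exists, the play is almost surely unbounded. Earlier results of this kind need a Lipschitz game mapping, together with compact action sets or a bound on the growth of the costs. Here the action sets are arbitrary closed convex sets, and the costs are merely continuous and may grow at any unknown rate. The observations may contain noise of infinite variance. For the noise, unlike the costs, we prove that a known growth bound is indispensable.
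\end{abstract}

\section{Introduction}

Users of a road network and producers in a market have to act without a model of how their costs arise. Such a player knows which actions she may take. After acting, she learns the cost she has incurred, but she does not see the other players and cannot exchange messages with them. This is called \emph{payoff-based information}. A player who knows so little cannot check whether her cost is smooth, or how fast it grows when somebody else takes a large action. We ask whether such properties are needed at all for learning a Nash equilibrium of a monotone game.

For strictly monotone games on compact sets, payoff-based mirror descent converges to the equilibrium \cite{Bravo}. Tatarenko and Kamgarpour \cite{TK19} treated merely monotone games by combining a one-point gradient estimate with the iterative Tikhonov regularization of \cite{Koshal}. Their main result, \cite[Theorem~2]{TK19}, gives almost sure convergence of the players' mean actions, and convergence in probability of the played actions. The action sets may be unbounded. However, the costs must be defined and continuously differentiable on the whole space, the game mapping must be globally Lipschitz, and the costs may grow at most linearly. The last condition excludes quadratic and bilinear costs. Moreover, the played actions can be infeasible.

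Later work has concentrated on compact action sets. In \cite[Theorem~2]{TK20} the actions are feasible, the sets are compact, the game mapping is continuously differentiable, and the costs are $O(\exp\|\ab\|^{\alpha})$ with $\alpha<2$. Huang and Hu \cite{HuangHu} use multi-point estimates to obtain almost sure convergence of the played actions. They weaken monotonicity to mere coherence, but work with compact sets and a Lipschitz mapping. Convergence rates have been given for smooth games on compact sets \cite{Dong}, for matrix games \cite{Fiegel}, and for bilinear saddle-point problems \cite{Maiti}. When stochastic gradients are available, clipping handles heavy-tailed noise \cite{Sadiev} and, for quasi-sharp operators, a prescribed form of superlinear growth \cite{Vankov}.

Our goal is to remove smoothness, growth and compactness conditions simultaneously. To our knowledge, no earlier payoff-based result does so. The classical tool against unknown growth is the method of expanding truncations \cite{Chen}, which resets the whole iterate when it becomes too large. Its distributed version \cite{LeiChen} relies on communication between the agents. Without communication the players cannot reset together, and clipping alone meets the following obstacle. Let $A_1=A_2=\R$ and
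\[
J_1(a^1,a^2)=(a^1-1)a^2+\varphi(a^2),\qquad J_2(a^1,a^2)=-(a^1-1)a^2,
\]
where $\varphi$ is continuous and grows very fast. This game is monotone, with equilibrium $(1,0)$. If $|a^2|$ is large, the clipped observations of player 1 are constant and tell her nothing. Player 2 cannot see $\varphi$, and as long as $a^1$ stays near $0$ her own cost drives her further out.

Our contributions are as follows. First, we give an algorithm that converges almost surely to the least-norm equilibrium in every monotone game with continuous costs that has an equilibrium (Theorem~\ref{th:main}). A player who has to clip too often moves to a random point and stops updating for a while. Second, we develop an analysis that uses no modulus of continuity. It shows that convexity controls the bias caused by clipping, and that players who have stopped at suitable points draw all the others to the equilibrium. Third, we show that the algorithm of \cite{TK19} can diverge for a quadratic cost, and that no algorithm can cope with noise of unknown growth (Propositions~\ref{prop:old} and~\ref{prop:noise}). As in \cite{TK19}, the convergence result is asymptotic, and we claim no rate.

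Several ingredients come from earlier work. The regularized one-point update is that of \cite{TK19,Koshal}. Shrinking towards an interior point to keep the actions feasible follows \cite{Flaxman,Bravo}, and multiplying one cost value by a vector of signs resembles \cite{Spall}. Random restarts by dissatisfied players are used for finite games in \cite{FosterYoung,Pradelski}.

\textbf{Notations.} We write $[N]=\{1,\ldots,N\}$, and $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm. A joint vector $\ab$ has blocks $\ab^i$, $i\in[N]$, and $\ab^{-i}$ collects the blocks other than the $i$th. The projection onto a closed convex set $Y$ is $\Proj_Y$, and $\sgn$ acts coordinatewise. Clipping at level $K$ is denoted by $[r]_K=\max\{-K,\min\{r,K\}\}$. For a positive sequence, $b_k=k^{\alpha+o(1)}$ means that $\ln b_k/\ln k\to\alpha$.

\begin{definition}\label{def:mm}
A set-valued mapping $\Mb$ is \emph{monotone} on $X$ if $(\bv-\bw,\ab-\bb)\ge0$ whenever $\ab,\bb\in X$, $\bv\in\Mb(\ab)$ and $\bw\in\Mb(\bb)$.
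\end{definition}

\section{Problem Formulation}

Let $\Gamma(N,\{A_i\},\{J_i\})$ be a game with action sets $A_i\subseteq\R^{d_i}$ and costs $J_i:\Ab\to\R$, where $\Ab=A_1\times\cdots\times A_N\subseteq\R^D$ and $D=\sum_id_i$. We make two assumptions on the game.

\begin{assumption}\label{as:convex}
Each $A_i$ is nonempty, closed and convex. Each $J_i$ is continuous on $\Ab$ and convex in $\ab^i$.
\end{assumption}

\begin{assumption}\label{as:mono}
The \emph{game mapping} $\Mb(\ab)=\Mb_1(\ab)\times\cdots\times\Mb_N(\ab)$, where
\begin{equation}\label{eq:M}
\Mb_i(\ab)=\{\bv^i\in\R^{d_i}:\ J_i(\bb^i,\ab^{-i})\ge J_i(\ab)+(\bv^i,\bb^i-\ab^i)\ \text{ for all }\bb^i\in A_i\},
\end{equation}
is monotone on $\Ab$.
\end{assumption}

For differentiable costs, $\Mb(\ab)$ is the sum of $(\nabla_{\ab^i}J_i(\ab))_{i=1}^N$ and the normal cone of $\Ab$ at $\ab$. Hence all games considered in \cite{TK19,TK20} satisfy both assumptions. So does every two-player zero-sum game with a continuous convex-concave cost on closed convex sets.

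\begin{definition}
A joint action $\ab\in\Ab$ is a \emph{Nash equilibrium} if, for each $i\in[N]$, the action $\ab^i$ minimizes $J_i(\cdot,\ab^{-i})$ over $A_i$. Equivalently, $\boldsymbol 0\in\Mb(\ab)$.
\end{definition}

In round $t=1,2,\ldots$, player $i$ chooses $\bx^i(t)\in A_i$ and observes only the number
\[
\hat J_i(t)=J_i(\bx(t))+\xi_i(t).
\]
Let $\G_t$ be the $\sigma$-algebra generated by the players' random choices up to and including the choice of $\bx(t)$, and by the noise of the earlier rounds.

\begin{assumption}\label{as:noise}
There are $p>1$ and a nondecreasing function $\nu:[0,\infty)\to[1,\infty)$ such that, for all $i$ and $t$,
\[
\E\{\xi_i(t)\mid\G_t\}=0,\qquad \E\{|\xi_i(t)|^p\mid\G_t\}\le\nu(\|\bx(t)\|).
\]
\end{assumption}

The exact observations of \cite{TK19} correspond to $\xi_i\equiv0$ and $\nu\equiv1$.

Without loss of generality, each $A_i$ has nonempty interior. Otherwise player $i$ uses orthonormal coordinates on the affine hull of $A_i$, centered at the point of that hull closest to the origin. This preserves monotonicity and equilibria, and changes squared norms by a constant. Players with a single action are disregarded. Player $i$ can thus fix $\bc^i$ and $\rho_i>0$ such that the cube
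\[
Z_i=\bc^i+2\rho_i[-1,1]^{d_i}
\]
lies in the interior of $A_i$. We put $Z=Z_1\times\cdots\times Z_N$.

The mapping $\Mb$ has nonempty values on $Z$ (Theorem~\ref{th:convex} in the Appendix), and these values are uniformly bounded. Indeed, if the closed $r$-neighborhood $Z^r$ of $Z$ lies in $\Ab$, then \eqref{eq:M} gives $r\|\bv^i\|\le2\max_{Z^r}|J_i|$ for all $\bz\in Z$ and $\bv^i\in\Mb_i(\bz)$.

\section{Payoff-Based Algorithm}

As in \cite{TK19}, the players use a common deterministic schedule. It is determined by one sequence $\ell_k\ge2$. The rounds are grouped into consecutive \emph{phases} $k=1,2,\ldots$, and phase $k$ has $n_k=\lceil k^3\ell_k^2\rceil$ rounds. Its parameters are
\begin{equation}\label{eq:param}
\beta_k=\frac1{k^3},\qquad \e_k=\frac1{\ell_k},\qquad \sigma_k=\frac1{\ell_k^4},\qquad \lambda_k=2\ln(k+1),\qquad m_k=\frac{k^2}{\lambda_k\ell_k^6}.
\end{equation}
We also need the sets $A_{i,k}=\{\ab^i\in A_i:\|\ab^i-\bc^i\|\le\ell_k\}$ and the truncated Laplace density
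\[
\psi_\lambda(\tau)=\frac{\lambda e^{-\lambda|\tau|}}{2(1-e^{-\lambda})},\qquad\tau\in[-1,1].
\]
Player $i$ keeps a state $\bmu^i\in A_i$. Throughout a phase she is either \emph{active} or \emph{resting}. In phase 1 she is active, and her initial state in $A_i$ is arbitrary. All random draws below are independent of each other and of the past.

\emph{1) Play.} In round $t$ of phase $k$, every player draws $\bu^i(t)\in[-1,1]^{d_i}$ with independent coordinates of density $\psi_{\lambda_k}$ and plays
\begin{equation}\label{eq:play}
\bx^i(t)=(1-\sigma_k)\bmu^i(t)+\sigma_k\bz^i(t),\qquad \bz^i(t)=\bc^i+\rho_i\bu^i(t).
\end{equation}
This action lies in the interior of $A_i$.

\emph{2) Update.} A resting player leaves her state unchanged. An active player sets
\begin{equation}\label{eq:update}
\bg^i(t)=\frac{\lambda_k}{\sigma_k\rho_i}\,[\hat J_i(t)]_{4k}\,\sgn\bu^i(t),\qquad
\bmu^i(t+1)=\Proj_{A_{i,k}}\big[\bmu^i(t)-\beta_k\big(\bg^i(t)+\e_k\bmu^i(t)\big)\big].
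\end{equation}
An active player \emph{flags} round $t$ if $|\hat J_i(t)|\ge k$. She is \emph{alarmed} in phase $k$ if she flags more than $m_k$ of its rounds. Flags and alarms are private.

\emph{3) Change of phase.} At the start of phase $k\ge2$, every player draws a fair coin $\chi^i_k\in\{0,1\}$ and a standard normal vector $\bzeta^i_k\in\R^{d_i}$. She rests in phase $k$ if she was alarmed in phase $k-1$, or if she rested in phase $k-1$ and $\chi^i_k=1$. In both cases she replaces her state by $\Proj_{A_{i,k}}[\bzeta^i_k]$. Otherwise she keeps her state and is active in phase $k$.

The next lemma explains why $\bg^i$ is a useful estimate of a subgradient. It bounds the bias by the probability of large values, however steep the cost may be. We write $\psi_\lambda(S)=\int_S\psi_\lambda$.

\begin{lem}\label{lem:clip}
Let $\lambda\ge1$ and $K>0$. Let $f$ be convex and Lipschitz on $[-1,1]$, and let $S\subseteq[-1,1]$ be a Borel set containing $\{|f|\ge K\}$. Then
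\[
\left|\int_{-1}^1\lambda\sgn(\tau)\,[f(\tau)]_K\,\psi_\lambda(\tau)\,d\tau-\int_{[-1,1]\setminus S}f'(\tau)\psi_\lambda(\tau)\,d\tau\right|
\le83K\lambda\big(\psi_\lambda(S)+e^{-\lambda}\big).
\]
\end{lem}

\begin{IEEEproof}
Write $\psi=\psi_\lambda$ and $F=[f]_K$, and let $f'$ be the right derivative. Almost everywhere, $\psi'(\tau)=-\lambda\sgn(\tau)\psi(\tau)$ and $F'=f'\one\{|f|<K\}$. By integration by parts, the first integral equals
\[
\int_{\{|f|<K\}}f'\psi\;-\;\psi(1)\big(F(1)-F(-1)\big).
\]
Since $\psi(1)\le\lambda e^{-\lambda}$, the boundary term is at most $2K\lambda e^{-\lambda}$ in absolute value. It remains to bound the integral of $|f'|\psi$ over $S\cap\{|f|<K\}$. The points with $|f'|\le2K\lambda$ contribute at most $2K\lambda\psi(S)$.

Suppose that $I=\{\tau\in(-1,1):|f(\tau)|<K,\ f'(\tau)>2K\lambda\}$ is nonempty, and let $\tau_0=\inf I$. Then $f(\tau_0)\ge-K$, and $f'>2K\lambda$ on $(\tau_0,1)$ by convexity. Hence $f(\tau)\ge K$ whenever $\tau_0+1/\lambda\le\tau\le1$, and so $I\subseteq[\tau_0,\tau_0+1/\lambda]$. The function $F$ is nondecreasing on $[\tau_0,1]$, and $\ln\psi$ is $\lambda$-Lipschitz. Therefore
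\[
\int_If'\psi\le2Ke\,\psi(\tau_0).
\]
If $\tau_0+2/\lambda\le1$, then $[\tau_0+1/\lambda,\tau_0+2/\lambda]\subseteq S$, which gives $\psi(\tau_0)\le e^2\lambda\psi(S)$. Otherwise $\psi(\tau_0)\le e^2\psi(1)\le e^2\lambda e^{-\lambda}$. Thus $I$ contributes at most $2e^3K\lambda(\psi(S)+e^{-\lambda})$. By reflection, the same bound holds for the points with $f'<-2K\lambda$. Finally, $2+4e^3<83$.
\end{IEEEproof}

The schedule is subject to the following condition, which does not involve the costs.

\begin{assumption}\label{as:param}
The sequence $\ell_k\ge2$ is nondecreasing and tends to infinity. Moreover, $\ell_k=k^{o(1)}$, and $\nu(C\ell_k)=k^{o(1)}$ for every $C>0$.
\end{assumption}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:convex}--\ref{as:param} hold, and let all players follow steps 1)--3). Then $\bx(t)\in\Ab$ for all $t$, and the following statements hold.
\begin{enumerate}
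\item[(i)] If $\Gamma$ has a Nash equilibrium, then it has a unique one of least norm, $\ab^*$. Almost surely, both the states $\bmu(t)$ and the played actions $\bx(t)$ converge to $\ab^*$, and each player rests in only finitely many phases.
\item[(ii)] If $\Gamma$ has no Nash equilibrium, then $\sup_t\|\bx(t)\|=\infty$ almost surely.
\end{enumerate}
\end{theorem}

\begin{rem}\label{rem:example}
The choice $\ell_k=2+\ln k$ satisfies Assumption~\ref{as:param} whenever $\ln\nu(r)=o(r)$ as $r\to\infty$. This includes exact observations, and noise whose $p$th moment grows polynomially in $\|\bx\|$. With this choice a player needs to know only her own action set and the number of the round. In particular, she needs neither $N$ nor $p$. For an arbitrary given $\nu$, it suffices to let $\ell_k\le2+\ln k$ increase so slowly that $\nu(\ell_k^2)\le\ln k$ for large $k$.
\end{rem}

\begin{rem}
Compared with \cite[Theorem~2]{TK19}, Theorem~\ref{th:main} drops differentiability, the Lipschitz condition, the growth condition, and the need for the costs to be defined outside $\Ab$. It adds feasibility, tolerance to noise, and almost sure convergence of the played actions. By part (ii), the play converges if and only if an equilibrium exists.
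\end{rem}

\section{Analysis of the Algorithm}

The main task is to show that the alarms stop and the iterates stay bounded. We first estimate the progress made in one phase, provided that the resting players happen to be close to a Tikhonov point of the game. We then show that this eventually happens in enough consecutive phases, and that no alarm occurs afterwards. Convergence follows from the same estimates. The published results that we use are stated in the Appendix. Assumptions~\ref{as:convex}--\ref{as:param} are in force throughout this section.

\subsection{Boundedness of the Algorithm Iterates}

We begin with the Tikhonov points. The following facts are classical for single-valued mappings \cite[Chapter~12]{FP}. The Appendix verifies them in our setting.

\begin{lem}\label{lem:tik}
For every $\e>0$ there is $\by(\e)\in\Ab$ with $-\e\by(\e)\in\Mb(\by(\e))$. If $\Gamma$ has a Nash equilibrium, then it has a unique one of least norm, $\ab^*$. In this case $\|\by(\e)\|\le\|\ab^*\|$, and $\by(\e)\to\ab^*$ as $\e\to0$. Otherwise $\|\by(\e)\|\to\infty$ as $\e\to0$.
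\end{lem}

A \emph{reference sequence} is a deterministic bounded sequence of pairs $(\by_k,\bv_k)$ with $\by_k\in\Ab$ and $\bv_k\in\Mb(\by_k)$. Fix one. For all large $k$ we have $\by_k^i\in A_{i,k}$ for every $i$.

\begin{definition}
Phase $k$ is \emph{well placed} if $\|\bmu^i-\by^i_k\|\le\rho_i\sigma_k$ for every player $i$ who rests in it. It is \emph{calm} if it is well placed and no player is alarmed in it.
\end{definition}

Whether a phase is well placed is decided before its first round. A phase in which nobody rests is well placed.

When working within phase $k$, we drop the index $k$ and number the rounds $s=0,\ldots,n-1$. We write $\bmu(n)$ for the state after the last update and before the next change of phase. Let $\F_s$ describe the history just before $\bu(s)$ is drawn, so that $\G_s$ is generated by $\F_s$ and $\bu(s)$. Put $\bg^i=\boldsymbol 0$ for resting players, and define
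\[
\bd^i(s)=\begin{cases}\bmu^i(s)-\by^i,& i\text{ active},\\ \boldsymbol 0,& i\text{ resting},\end{cases}
\qquad\qquad V(s)=\|\bd(s)\|^2.
\]
A round is \emph{flagged} if some active player flags it. Let $\Phi(s)$ be the number of flagged rounds among $0,\ldots,s-1$, and let $q(s)=\Pr\{\text{round $s$ is flagged}\mid\F_s\}$. If nobody is alarmed, then $\Phi(n)\le Nm$. If $\Phi(n)\le m$, then nobody is alarmed.

The letter $C$ denotes deterministic constants that do not depend on $k$ or $s$. For $k\ge2$, the projection and the clipping ensure that
\begin{equation}\label{eq:crude}
\|\bmu(s)\|,\ \|\bx(s)\|,\ \|\bd(s)\|\le C\ell,\qquad \|\bg(s)\|\le Ck\lambda\ell^4 .
\end{equation}
In particular, $\E\{|\xi_i(s)|^p\mid\G_s\}\le\nu_k$ for a deterministic sequence $\nu_k=k^{o(1)}$.

The next lemma takes the place of the Lipschitz and growth conditions. It shows that $\bg$ behaves like a monotone mapping for the active players, up to an error governed by the probability of a flag.

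\begin{lem}\label{lem:drift}
For all large $k$, in every round of a well placed phase $k$,
\begin{equation}\label{eq:drift}
\big(\E\{\bg(s)\mid\F_s\},\bd(s)\big)\ge(\bv,\bd(s))-C\ell^{-3}-Ck\lambda\ell^5q(s).
\end{equation}
\end{lem}

\begin{IEEEproof}
Condition on $\F_s$ and omit $s$. By \eqref{eq:play}, $\bz$ and $\bx$ are functions of $\bu\in[-1,1]^D$, and $\bx$ ranges over a compact subset of the interior of $\Ab$. By Theorem~\ref{th:convex} and Fubini's theorem, for almost every $\bu$ each $J_i(\cdot,\bx^{-i})$ is differentiable at $\bx^i$. Denote its gradient by $\bw^i$. Then $\bw\in\Mb(\bx)$, and $\bw$ is a bounded function of $\bu$.

\emph{Step 1: a pointwise inequality.} Let $\bh=\bmu-\by-\bd$. Its blocks vanish for active players and satisfy $\|\bh^i\|\le\rho_i\sigma$ for resting players. Hence
\[
\bz'=\bz+\frac{1-\sigma}{\sigma}\,\bh\in Z,\qquad \bx=(1-\sigma)(\by+\bd)+\sigma\bz'.
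\]
The second identity can be rewritten in the two forms
\[
\bd=(\bx-\by)+\frac{\sigma}{1-\sigma}(\bx-\bz'),\qquad \bx-\bz'=(1-\sigma)(\by+\bd-\bz').
\]
Take any $\bw'\in\Mb(\bz')$. Monotonicity, applied to the pairs $\bx,\by$ and $\bx,\bz'$, gives
\begin{align}
(\bw,\bd)&\ge(\bv,\bx-\by)+\frac{\sigma}{1-\sigma}(\bw',\bx-\bz')\nonumber\\
&=(\bv,\bd)+\sigma(\bw'-\bv,\by+\bd-\bz')\ \ge\ (\bv,\bd)-C\ell^{-3}.\label{eq:point}
\end{align}
The last inequality uses \eqref{eq:crude}, $\sigma=\ell^{-4}$, and the boundedness of $\Mb$ on the fixed set $Z$.

\emph{Step 2: large costs are noticed.} Define
\[
S=\{\bu:\ |J_j(\bx)|\ge2k\text{ for some active player }j\},\qquad \pi=\Pr\{\bu\in S\mid\F_s\}.
\]
If $j$ is active and $|J_j(\bx)|\ge2k$, then $j$ flags the round unless $|\xi_j|>k$. Given $\G_s$, the latter event has probability at most $\nu_kk^{-p}$, which is at most $1/2$ for large $k$. Thus $\pi\le2q$.

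\emph{Step 3: the bias.} Let $i$ be active. If $\bu\notin S$, then $|J_i(\bx)|<2k$, and so
\[
\big|[\hat J_i]_{4k}-\hat J_i\big|\le|\xi_i|\,\one\{|\xi_i|>2k\}\le k^{1-p}|\xi_i|^p.
\]
Since the noise is centered, it follows that
\begin{equation}\label{eq:noisebias}
\big|\E\{[\hat J_i]_{4k}\mid\G_s\}-[J_i(\bx)]_{4k}\big|\le8k\,\one\{\bu\in S\}+\nu_kk^{1-p}.
\end{equation}
Now fix all coordinates of $\bu$ except one coordinate $u^i_r=\tau$. The function $f(\tau)=J_i(\bx)$ is defined and convex on $[-2,2]$, hence Lipschitz on $[-1,1]$. For almost every $\bu$ we have $f'(\tau)=\sigma\rho_iw^i_r$. Apply Lemma~\ref{lem:clip} with $K=4k$ and the corresponding section of $S$, and integrate over the other coordinates. Together with \eqref{eq:noisebias} and $e^{-\lambda}\le k^{-2}$, this yields
\begin{align*}
\big\|\E\{\bg^i\mid\F_s\}-\E\{\bw^i\one\{\bu\notin S\}\mid\F_s\}\big\|
&\le C\lambda\ell^4\big(k\pi+k^{-1}+\nu_kk^{1-p}\big)\\
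&\le Ck\lambda\ell^4\pi+C\ell^{-4},
\end{align*}
because $p>1$ and $\lambda$, $\ell$, $\nu_k$ are all $k^{o(1)}$.

The set $S$ is the same for all active players. We can therefore take inner products with $\bd^i$, sum over $i$, and use \eqref{eq:point} outside $S$. With $\|\bd\|\le C\ell$ we obtain
\[
\big(\E\{\bg\mid\F_s\},\bd\big)\ge(1-\pi)(\bv,\bd)-C\ell^{-3}-Ck\lambda\ell^5\pi .
\]
Since $|(\bv,\bd)|\le C\ell$ and $\pi\le2q$, inequality \eqref{eq:drift} follows.
\end{IEEEproof}

We now pass from conditional expectations to sample paths. Define
\begin{equation}\label{eq:Delta}
\Delta(s)=V(s+1)-V(s)+2\beta\big(\bv+\e\bmu(s),\bd(s)\big).
\end{equation}

\begin{lem}\label{lem:phase}
Fix a reference sequence and $R>0$. Almost surely, the following holds in all sufficiently late phases, for all $0\le s_1\le s_2\le n$.
\begin{enumerate}
\item[a)] If $\|\bmu(s)\|\le R$ for all $s<s_2$, then $\Phi(s_2)\le m$.
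\item[b)] If the phase is well placed and $\Phi(s_2)\le Nm$, then $\sum_{s_1\le s<s_2}\Delta(s)\le C/\ell$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Consider the martingale differences
\[
X(s)=2\beta\big(\E\{\bg(s)\mid\F_s\}-\bg(s),\bd(s)\big),\qquad Y(s)=q(s)-\one\{\text{round $s$ is flagged}\}.
\]
We have $|Y(s)|\le1$ and, by \eqref{eq:crude}, $|X(s)|\le Ck^{-2}\lambda\ell^5=k^{-2+o(1)}$. Also, $n=k^{3+o(1)}$ and $m=k^{2+o(1)}$. By Theorem~\ref{th:azuma}, the inequalities
\begin{equation}\label{eq:conc}
\max_{j\le n}\Big|\sum_{s<j}X(s)\Big|\le k^{-1/4},\qquad \max_{j\le n}\Big|\sum_{s<j}q(s)-\Phi(j)\Big|\le\frac m2
\end{equation}
fail with probabilities at most $2\exp(-k^{1/2+o(1)})$ and $2\exp(-k^{1+o(1)})$, respectively. Both bounds are summable in $k$. By the Borel--Cantelli lemma, almost surely \eqref{eq:conc} holds in all late phases.

a) If $\|\bmu(s)\|\le R$, then $\bx(s)$ lies in a compact subset of $\Ab$ that does not depend on $k$. For large $k$, all $|J_i|$ are at most $k/2$ on this set. A flag then requires $|\xi_i(s)|\ge k/2$ for some $i$, so $q(s)\le N\nu_k(2/k)^p$. Hence $\sum_{s<s_2}q(s)\le k^{3-p+o(1)}$. As $p>1$, this is at most $m/2$ for large $k$, and \eqref{eq:conc} gives the claim.

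b) Projections are nonexpansive, and $\by^i\in A_{i,k}$. Thus \eqref{eq:update} and \eqref{eq:crude} imply
\[
V(s+1)\le V(s)-2\beta\big(\bg(s)+\e\bmu(s),\bd(s)\big)+C\beta^2k^2\lambda^2\ell^8.
\]
By Lemma~\ref{lem:drift} and the identity $\beta k\lambda\ell^5=1/(m\ell)$,
\[
\Delta(s)\le X(s)+C\beta\ell^{-3}+\frac{Cq(s)}{m\ell}+Ck^{-4}\lambda^2\ell^8.
\]
Sum over $s_1\le s<s_2$. By \eqref{eq:conc}, the first term contributes at most $2k^{-1/4}$. The second contributes at most $C/\ell$, since $n\beta\le2\ell^2$. The third contributes at most $C/\ell$, since $\sum_{s<s_2}q(s)\le(N+\frac12)m$. The fourth contributes at most $k^{-1+o(1)}$. As $\ell=k^{o(1)}$, the total is at most $C/\ell$.
\end{IEEEproof}

\begin{lem}\label{lem:bounded}
Suppose that $\Gamma$ has a Nash equilibrium. Then, almost surely, there are only finitely many phases in which some player rests or is alarmed, and $\sup_t\|\bmu(t)\|<\infty$.
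\end{lem}

\begin{IEEEproof}
By Lemma~\ref{lem:tik}, $\by_k=\by(\e_k)$ and $\bv_k=-\e_k\by_k$ form a reference sequence. Take $R=\|\ab^*\|+2$. We work on the almost sure event of Lemma~\ref{lem:phase} and consider only sufficiently late phases.

\emph{Step 1: a calm phase ends near $\ab^*$.} For this reference sequence, $(\bv+\e\bmu,\bd)=\e(\bmu-\by,\bd)=\e V$. Hence \eqref{eq:Delta} reads $V(s+1)=\alpha V(s)+\Delta(s)$ with $\alpha=1-2\beta\e\in(0,1)$, and
\[
V(s)=\alpha^sV(0)+\sum_{j<s}\alpha^{s-1-j}\Delta(j).
\]
The weights $\alpha^{s-1-j}$ increase in $j$, and the last one equals $1$. Summation by parts shows that the weighted sum is a convex combination of the sums $\sum_{s_1\le j<s}\Delta(j)$, $s_1<s$. By Lemma~\ref{lem:phase}~b), in a well placed phase,
\begin{equation}\label{eq:contract}
\Phi(s)\le Nm\quad\Longrightarrow\quad V(s)\le\alpha^sV(0)+C/\ell .
\end{equation}
In a calm phase this applies with $s=n$. Since $\alpha^n\le e^{-2\ell}$ and $V(0)\le C\ell^2$, we get $V(n)\le C/\ell$. Each resting player is within $\rho_i\sigma$ of $\by^i$. Consequently, wherever a calm phase $k$ starts, it ends with
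\begin{equation}\label{eq:end}
\|\bmu(n)-\ab^*\|\le\eta_k:=C\ell_k^{-1/2}+\|\by_k-\ab^*\|,\qquad\text{and }\eta_k\to0 .
\end{equation}

\emph{Step 2: if phase $k-1$ is calm and phase $k$ is well placed, then phase $k$ is calm, and $\|\bmu(s)\|\le R$ throughout it.} The players who are active in phase $k$ start from their final states of phase $k-1$. By \eqref{eq:end}, in phase $k$ we have
\begin{equation}\label{eq:start}
V(0)\le\big(\eta_{k-1}+\|\by_k-\ab^*\|\big)^2\le\tfrac12 .
\end{equation}
Suppose that $V(j)\le1$ for all $j<s$. For these $j$ we have $\|\bmu(j)\|\le\|\by\|+1+C\sigma\le R$. Lemma~\ref{lem:phase}~a) gives $\Phi(s)\le m$, and then \eqref{eq:contract} gives $V(s)\le\frac12+C/\ell\le1$. By induction, these bounds hold for all $s\le n$. In particular $\Phi(n)\le m$, so nobody is alarmed.

\emph{Step 3: calm phases occur.} Let $H_k$ be the event that, for all $i\in[N]$,
\[
\|\bzeta^i_j-\by^i_j\|\le\rho_i\sigma_j\ \text{ and }\ \chi^i_j=1\quad\text{for }j=k,\ldots,k+N,\qquad\text{and}\qquad\chi^i_{k+N+1}=0 .
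\]
The points $\by_j$ are bounded, and the normal density is bounded below on bounded sets. Therefore
\[
\Pr\{H_k\}\ge C^{-1}\sigma_{k+N}^{D(N+1)}=k^{o(1)} .
\]
As $k$ runs through the multiples of $N+2$, the events $H_k$ are independent, and their probabilities have an infinite sum. By the second Borel--Cantelli lemma, almost surely $H_k$ occurs for arbitrarily large $k$.

Take such a $k$. Since $\by^i_j\in A_{i,j}$ and projections are nonexpansive, phases $k,\ldots,k+N$ are well placed. Along these phases no resting player becomes active, and a phase that is not calm adds at least one resting player to the next. So either one of the phases $k,\ldots,k+N-1$ is calm, or all $N$ players rest in phase $k+N$. In the first case phase $k+N$ is calm by repeated use of Step 2. In the second it is calm because nobody can be alarmed in it.

Since all $\chi^i_{k+N+1}$ vanish, nobody rests in phase $k+N+1$. This phase is thus well placed, and it is calm by Step 2. Hence nobody rests in the next phase either. By induction, all later phases are calm and have no resting players, and $\|\bmu\|\le R$ throughout them.
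\end{IEEEproof}

\subsection{Convergence of the Algorithm}

Once the alarms have stopped, \eqref{eq:contract} controls every round. For the converse we use a constant reference sequence.

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Feasibility follows from \eqref{eq:play} and the convexity of the action sets.

(i) The statement on $\ab^*$ is part of Lemma~\ref{lem:tik}. Use the reference sequence of Lemma~\ref{lem:bounded}. By that lemma, almost surely all late phases are calm and have no resting players. In such a phase $k$, inequalities \eqref{eq:contract} and \eqref{eq:start} give
\[
\max_{s\le n_k}\|\bmu(s)-\by_k\|^2\le\big(\eta_{k-1}+\|\by_k-\ab^*\|\big)^2+C/\ell_k .
\]
The right-hand side tends to zero and $\by_k\to\ab^*$, so $\bmu(t)\to\ab^*$ almost surely. Moreover, $\bx(t)-\bmu(t)=\sigma_k(\bz(t)-\bmu(t))$ with $\bz(t)\in Z$ and $\sigma_k\to0$. Hence $\bx(t)\to\ab^*$ almost surely.

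(ii) By \eqref{eq:play}, $\|\bx(t)\|\ge\frac12\|\bmu(t)\|-C$. It therefore suffices to show, for each positive integer $R$, that the event $\Omega_R=\{\sup_t\|\bmu(t)\|\le R\}$ has probability zero. By Lemma~\ref{lem:tik}, there is $\e_0>0$ such that $\by=\by(\e_0)$ satisfies $\|\by\|\ge R+1$. Use the constant reference sequence $(\by,\bv)$ with $\bv=-\e_0\by$.

Almost surely on $\Omega_R$, Lemma~\ref{lem:phase}~a) gives $\Phi(n)\le m$ in all late phases, so the alarms stop. Every player's coin shows $0$ infinitely often, so eventually nobody rests. In all sufficiently late phases we then have $\bd=\bmu-\by$ and
\[
\big(\bv+\e_k\bmu(s),\bd(s)\big)\ge\e_0\|\by\|(\|\by\|-R)-\e_kR(R+\|\by\|)\ge\e_0/2 .
\]
Lemma~\ref{lem:phase}~b) with $s_1=0$ and $s_2=n_k$ now yields
\[
\e_0\ell_k^2\le\e_0\beta_kn_k\le V(0)+C/\ell_k\le(R+\|\by\|)^2+C .
\]
This is impossible for large $k$. Hence $\Pr\{\Omega_R\}=0$.
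\end{IEEEproof}

\section{Counterexamples}

We first show that Theorem~\ref{th:main} cannot be obtained by a sharper analysis of the algorithm in \cite{TK19}. Take one player with $A_1=\R$ and $J_1(x)=x^2$. This game satisfies all assumptions of \cite{TK19} except linear growth. That algorithm has step size $t^{-a}$, sampling deviation $t^{-b}$ and regularization $t^{-c}$. With independent standard normal variables $\omega_t$, it reads
\begin{equation}\label{eq:old}
x(t)=\mu(t)+t^{-b}\omega_t,\qquad \mu(t+1)=(1-t^{-a-2b-c})\mu(t)-t^{-a-b}x(t)^2\omega_t,\qquad t\ge1 .
\end{equation}

\begin{prop}\label{prop:old}
For all $a,b,c>0$ and every initial value $\mu(1)$, the iteration \eqref{eq:old} satisfies $|x(t)|\to\infty$ with positive probability.
\end{prop}

\begin{IEEEproof}
Choose $K$ such that $K2^t\ge12t^{a+b+2}$ for all $t\ge2$. Since $\mu(2)$ is a cubic polynomial in $\omega_1$, the event $|\mu(2)|\ge4K$ has positive probability. The event that $t^{-2}\le|\omega_t|\le t$ for all $t\ge2$ is independent of it. It also has positive probability, because the individual failure probabilities are less than one and summable. Suppose that both events occur. If $|\mu(t)|\ge K2^t$, then $|x(t)|\ge|\mu(t)|/2$ and
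\[
|\mu(t+1)|\ge\tfrac14t^{-a-b-2}\mu(t)^2-|\mu(t)|\ge2|\mu(t)|.
\]
By induction, $|x(t)|\ge K2^{t-1}$ for all $t\ge2$.
\end{IEEEproof}

By Remark~\ref{rem:example}, for every noise bound $\nu$ there is one algorithm that works for all costs. We now show that no algorithm works for all $\nu$. A \emph{payoff-based rule} specifies each $\bx^i(t)$ as a measurable function of $\hat J_i(1),\ldots,\hat J_i(t-1)$ and of a random seed, which the players may even share. For $\theta\in\mathbb Z^2$, let $\Gamma_\theta$ be the two-player game with $A_i=\R$ and $J_i(\ab)=(a^i-\theta_i)^2$. It is strongly monotone, with equilibrium $\theta$.

\begin{prop}\label{prop:noise}
Suppose that a payoff-based rule achieves $\bx(t)\to\theta$ almost surely in every $\Gamma_\theta$ under independent standard normal noise. Then there is a noise process for $\Gamma_0$ that satisfies Assumption~\ref{as:noise} with $p=2$ and some $\nu$, and under which $\|\bx(t)\|\to\infty$ with probability at least $1/4$.
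\end{prop}

\begin{IEEEproof}
Consider an auxiliary process in which player $i$ observes $(x^i(t)-\theta_i(t))^2+\omega_i(t)$. Here $\theta(t)\in\mathbb Z^2$ is deterministic, and the $\omega_i(t)$ are standard normal and independent of each other and of the seed. Suppose that $\theta(t)=\theta$ for all large $t$. Then only finitely many normal transition densities differ from those in $\Gamma_\theta$. The joint law of the seed and the observations is thus absolutely continuous with respect to their law in $\Gamma_\theta$, and so $\bx(t)\to\theta$ almost surely.

We lead the players outwards in turn. Let $i_n=1$ for odd $n$ and $i_n=2$ for even $n$. Start from $\theta=(0,0)$ and $T_1=1$. At time $T_n$, change $\theta_{i_n}$ to $n+1$. Then choose $T_{n+1}>T_n$ so that, if no further change were made,
\[
\Pr\{|x^{i_n}(t)|\ge n\text{ for all }t\ge T_{n+1}\}\ge1-2^{-n-1}.
\]
The actions of player $i_n$ depend only on the seed, $\omega_{i_n}(\cdot)$ and $\theta_{i_n}(\cdot)$, and $\theta_{i_n}$ does not change again before $T_{n+2}$. Put $n(t)=n$ for $T_{n+1}\le t<T_{n+2}$, $n\ge0$. By the union bound, the event $H$ that the auxiliary process satisfies $\|\bx(t)\|\ge n(t)$ for all $t$ has probability at least $1/2$.

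It remains to imitate this process by centered noise. Let $\chi_t\in\{0,1\}$ be independent of each other, of the seed and of the $\omega_i(\cdot)$, with $\Pr\{\chi_t=1\}=2^{-t-1}$. In $\Gamma_0$, define
\[
\xi_i(t)=\omega_i(t)+\one\{\|\bx(t)\|\ge n(t)\}\,\big(\theta_i(t)^2-2\theta_i(t)x^i(t)\big)\big(1-2^{t+1}\chi_t\big).
\]
Then $\E\{\xi_i(t)\mid\G_t\}=0$. If $\|\bx(t)\|\le r$, the second term can be nonzero only for the finitely many $t$ with $n(t)\le r$. So $\E\{\xi_i(t)^2\mid\G_t\}\le\nu(\|\bx(t)\|)$ for a finite nondecreasing function $\nu$.

With probability at least $1/4$, the event $H$ occurs and all $\chi_t$ vanish. In that case, induction on $t$ shows that the observations and actions in $\Gamma_0$ coincide with those of the auxiliary process. Hence $\|\bx(t)\|\ge n(t)\to\infty$.
\end{IEEEproof}

\section{Conclusions}

In monotone games with continuous costs, the existence of a Nash equilibrium is all that is needed to learn one from payoffs. A single algorithm does so with feasible actions, on unbounded sets, for nonsmooth costs of any growth, and under heavy-tailed noise. Its schedule is slow, and the time until the last alarm depends on the game and on a random search. It remains open whether this generality is compatible with polynomial convergence rates on smooth games.

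\appendix

\subsection{Supporting Theorems}

\begin{theorem}[{\cite[Theorem~1]{Rosen}}]\label{th:rosen}
A game that satisfies Assumption~\ref{as:convex} and has compact action sets has a Nash equilibrium.
\end{theorem}

\begin{theorem}[{\cite[Theorems~10.4, 23.4, 23.8, 25.1 and 25.5]{Rock}}]\label{th:convex}
Let $f$ be a proper convex function on $\R^d$, and let $U$ be the interior of its domain. Then $f$ is Lipschitz on compact subsets of $U$ and has a subgradient at every point of $U$. It is differentiable almost everywhere in $U$, and at such points its gradient is its only subgradient. If the domains of finitely many proper convex functions have a common interior point, then the subdifferential of their sum is the sum of their subdifferentials.
\end{theorem}

The last result is the maximal form of the Azuma--Hoeffding inequality; see \cite[Section~2]{Hoeffding}.

\begin{theorem}\label{th:azuma}
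Let $X(0),\ldots,X(n-1)$ be martingale differences with $|X(s)|\le b$ for a constant $b>0$. Then, for every $r>0$,
\[
\Pr\Big\{\max_{j\le n}\Big|\sum_{s<j}X(s)\Big|\ge r\Big\}\le2\exp\Big(-\frac{r^2}{2nb^2}\Big).
\]
\end{theorem}

\subsection{Verification of Lemma~\ref{lem:tik}}

Fix $\e>0$, $\bw\in\Mb(\bc)$ and $R>\|\bw+\e\bc\|/\e$. By Theorem~\ref{th:rosen}, the game with costs $J_i(\ab)+\frac\e2\|\ab^i\|^2$ and action sets $\{\ab^i\in A_i:\|\ab^i-\bc^i\|\le R\}$ has a Nash equilibrium $\by$. By the sum rule in Theorem~\ref{th:convex}, there are $\bv\in\Mb(\by)$ and $\tau_i\ge0$ such that
\[
\bv^i+\e\by^i+\tau_i(\by^i-\bc^i)=\boldsymbol 0,\qquad i\in[N],
\]
and $\tau_i=0$ unless $\|\by^i-\bc^i\|=R$. Using monotonicity, we find
\[
0\ge(\bv+\e\by,\by-\bc)\ge(\bw+\e\bc,\by-\bc)+\e\|\by-\bc\|^2 .
\]
Thus $\|\by-\bc\|\le\|\bw+\e\bc\|/\e<R$. All $\tau_i$ therefore vanish, and $\by(\e)=\by$ satisfies $-\e\by(\e)\in\Mb(\by(\e))$.

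Since the costs are continuous, we can pass to the limit in \eqref{eq:M}. So every cluster point of $\by(\e)$ as $\e\to0$ is a Nash equilibrium. If there is no equilibrium, then there is no cluster point, and $\|\by(\e)\|\to\infty$.

Now suppose that equilibria exist, and let $\ab$ be any of them. Monotonicity gives $(-\e\by(\e),\by(\e)-\ab)\ge0$, that is, $\|\by(\e)\|^2\le(\by(\e),\ab)$. In particular $\|\by(\e)\|\le\|\ab\|$, so cluster points exist. Each cluster point $\ab^*$ satisfies $\|\ab^*\|^2\le(\ab^*,\ab)$, and hence
\[
\|\ab\|^2\ge\|\ab^*\|^2+\|\ab-\ab^*\|^2\qquad\text{for every Nash equilibrium }\ab .
\]
Therefore $\ab^*$ is the unique equilibrium of least norm. The bounded family $\by(\e)$ has no other cluster point, so it converges to $\ab^*$.

\end{document}
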